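# One shape parameter is necessary and sufficient: Likelihood scores for causal discovery under non-Gaussian errors with finite mean

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a working likelihood can be if it must identify the causal directed acyclic graph (DAG) of a linear structural equation model with unknown error distributions. The errors are assumed independent and non-degenerate, with finite means. The Laplace likelihood identifies the DAG for scale mixtures of Gaussians, but can prefer a wrong DAG for other errors. We first give an explicit convex smoothing of the Laplace loss, with one estimated shape parameter, whose population risk is always minimized by the true weighted DAG. The minimizer is unique if all errors but at most one have positive excess kurtosis or infinite fourth moment. We then extend this model to a twice differentiable curve of log-concave densities for which the minimizer is unique whenever at most one error is Gaussian. Finally, we prove a matching lower bound for continuous, bounded working densities with polynomially bounded logarithms. No finite collection of such shapes identifies the DAG for all non-Gaussian errors, and neither does any finite-dimensional model that is regular at the Gaussian.

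## 1 Introduction

Observational data can determine the direction of every edge in a linear causal model when the errors are independent and non-Gaussian [14]. A likelihood score can exploit this only through a working model for the errors. That model is almost always wrong, so one needs to know which misspecified likelihoods still rank the true graph first.

Chaudhuri, Bhattacharya and Ni [1], building on [2], proved that the Laplace likelihood does so for non-degenerate scale mixtures of Gaussians with finite means. Their method, MARCEDES, minimizes a penalized form of the resulting mean absolute residual risk over real matrices. They ask for risks that remain valid for wider classes of errors.

Nonparametric answers are available from independent component analysis. Samworth and Yuan [13] showed that maximizing the likelihood over all log-concave densities preserves identifiability under a first moment condition. Wasserstein criteria, which are not likelihoods, give identification under finite variances [7, 9].

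For parametric models, Mathis and Douglas [10] showed that no fixed nonlinearity with a convergent Taylor series makes the separating solution locally stable for all sources. They also showed that a threshold nonlinearity with a suitably chosen parameter does so for symmetric sources. Local stability, however, does not locate the global optimum. Matching the signs of the kurtoses can leave spurious maxima [3], and asymptotic theory for pseudo-likelihood estimators is developed in [4].

**Our contributions.** We find the least number of shape parameters needed for global identification. Throughout, the errors are independent and non-degenerate, with finite means.

- We show that a smoothed Laplace model with one shape parameter never gives a wrong matrix a smaller population risk than the true one. It identifies the DAG for all leptokurtic errors, including skewed, discrete and infinite-variance errors. This class strictly contains the one in [1, Theorem 1].
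- We construct a model with one shape parameter that identifies the DAG whenever at most one error is Gaussian. The infinite-dimensional class of [13] can thus be replaced by a $C^2$ curve inside it, under the same moment condition.
- Within the class of working models defined in Section 2.2, we show that finitely many shapes never suffice. Additional parameters do not help if the model is regular at the Gaussian.

## 2 Problem formulation

### 2.1 Structural equation model

We observe $n$ independent copies of $X\in\mathbb R^p$, where $p$ is fixed,
$$X=\mathcal BX+\epsilon,$$
and the support of $\mathcal B$ is a DAG. We make the following assumption.

**(A)** The errors $\epsilon_1,\dots,\epsilon_p$ are independent and non-degenerate, and $\mathsf E|\epsilon_j|<\infty$ for every $j$.

A variable is *leptokurtic* if its fourth moment is infinite or its kurtosis exceeds 3. Every non-degenerate scale mixture of Gaussians is leptokurtic, by Jensen's inequality.

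Candidate matrices $B$ may be cyclic, but always have zero diagonal. This normalization is needed because the risks below do not change when a row of $I-B$ is rescaled.

### 2.2 Score-based causal DAG learning

A *working model* is a family of densities $\{e^{-\ell_\theta}:\theta\in\Theta\}$ on $\mathbb R$. The set $\Theta\subset\mathbb R^d$ is a finite disjoint union of compact boxes, with points allowed. We require $\ell_\theta(x)$ to be jointly continuous and to satisfy $-C\le \ell_\theta(x)\le C(1+|x|)^C$. The model has *no shape parameter* if $\Theta$ is finite, and *one shape parameter* if $\Theta$ is an interval.

Profiling out shape, location and scale gives
$$S(Y)=\inf_{\theta\in\Theta,\ \mu\in\mathbb R,\ \xi\ne0}\Big\{\log|\xi|+\mathsf E\,\ell_\theta\Big(\frac{Y-\mu}{\xi}\Big)\Big\}.$$
The population risk and the risk gap are
$$L(B)=-\log|\det(I-B)|+\sum_{j=1}^pS(X_j-B_j^TX),\qquad \delta(B,\mathcal B)=L(B)-L(\mathcal B),$$
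with $L(B)=+\infty$ if $I-B$ is singular. The empirical risk $L_n$ uses sample averages in place of expectations. For the Laplace density, $L_n$ is the risk of [1] with an intercept, up to an additive constant.

The Laplace risk can be misled by simple errors. Let $X_1=\epsilon_1$ and $X_2=X_1+\epsilon_2$, with errors uniform on $[-1,1]$. The true residuals both have mean absolute value $1/2$. The reversed residuals $X_2$ and $X_1-X_2/2$ have mean absolute values $2/3$ and $1/3$, so $\delta=\log(8/9)<0$.

## 3 Proposed method

**The smoothed Laplace model.** Define
$$f(x)=\begin{cases}\cos x,&|x|\le\pi/2,\\ \pi/2-|x|,&|x|>\pi/2,\end{cases}\qquad \rho_\tau(x)=\frac{1-f(\sqrt\tau\,x)}{\tau},\qquad \rho_0(x)=\frac{x^2}2.$$
For $\tau>0$, the loss $\rho_\tau$ is convex with linear tails. It is known in robust regression as a modification of Huber's loss [12]. Let $\mathcal Q_1$ consist of the densities proportional to $e^{-\rho_\tau}$ for $0\le\tau\le1/2$.

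**The extended model.** For $b\in\mathbb C$ with $|b|\le1/4$, put
$$\varphi_b(x)=x^2/2+\operatorname{Re}\{b(1+ix-e^{ix})\},\qquad a_b=1+\operatorname{Re}b .$$
Then $\varphi_b(0)=\varphi_b'(0)=0$ and $|\varphi_b''-1|\le|b|$. The entropy of the density proportional to $e^{-\varphi_b/s}$ increases with $s$. Let $s_b(u)$ be the value of $s$ at which it equals the entropy of $\mathrm N(0,u)$.

Let $u_0$ and $\alpha_0$ be the absolute constants of Lemma 6, and write $\mathcal A_\alpha=\{\alpha(\pm1\pm i)\}$. List the elements of $\mathcal A_\alpha$ for $\alpha=\alpha_02^{-m^2}$, $m=1,2,\dots$, in that order, as $b_1,b_2,\dots$. Fix a smooth function $\chi:\mathbb R\to[0,1]$ that is supported in $(1/2,1)$ and attains the value 1.

Let $\mathcal Q_2$ consist of the densities proportional to $e^{-\tilde\rho_\theta}$ for $0\le\theta\le1$, where
$$\tilde\rho_\theta(x)=\begin{cases}\rho_{\chi(\theta)/2}(x),&1/2<\theta\le1,\\[2pt] \varphi_b(tx)/(a_bt^2),&2^{-l-1}<\theta\le2^{-l},\ l\ge1.\end{cases}$$
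In the second line, $b=b_l$ and $t=\chi(2^l\theta)\sqrt{s_b(u_0)/a_b}$. The loss is $x^2/2$ if $t=0$ or $\theta=0$. Thus $\mathcal Q_2$ contains $\mathcal Q_1$ and adds a sequence of shrinking excursions from the Gaussian.

**An entropy power inequality.** Set $N(Y)=e^{2S(Y)}/(2\pi e)$. Then $N(aY+c)=a^2N(Y)$ for $a\neq0$. Both models contain the Gaussian, so $N(Y)\le\operatorname{Var}Y$. Our main tool is an analogue of the Shannon–Stam inequality.

**Proposition 1.** *Use $\mathcal Q_1$ or $\mathcal Q_2$. Let $Y_1,Y_2$ be independent and non-degenerate, with finite means. Then $0<N(Y_k)<\infty$ and*
$$N(Y_1+Y_2)\ge N(Y_1)+N(Y_2).$$
*Under $\mathcal Q_1$, the inequality is strict if either variable is leptokurtic. Under $\mathcal Q_2$, it is strict if either variable is non-Gaussian.*

Appendix A.1 contains the proof. The use of superadditive scale functionals as contrasts is classical [6, 11]. Together with Hadamard's inequality, also used in [1, 2], it gives the next two results.

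**Theorem 1 (smoothed Laplace score).** *Assume (A) and use $\mathcal Q_1$. For every $B$,*
$$L_n(B)-L_n(\mathcal B)\to\delta(B,\mathcal B)\ge0\quad\text{almost surely}.\tag{1}$$
*If all errors but at most one are leptokurtic, then $\delta(B,\mathcal B)>0$ for every $B\ne\mathcal B$.*

**Theorem 2 (one shape parameter suffices).** *The densities in $\mathcal Q_2$ are log-concave, and their logarithms are $C^2$ in $(\theta,x)\in[0,1]\times\mathbb R$. Under (A), (1) holds for $\mathcal Q_2$. If at most one error is Gaussian, then $\delta(B,\mathcal B)>0$ for every $B\ne\mathcal B$.*

Differentiability on a compact interval makes the parameter count meaningful, since it rules out space-filling curves.

**The penalized estimator.** Either risk can be used in the MARCEDES score
$$L_n(B)+\sum_j\lambda_{j,n}\|B_j\|_1+\lambda_Dh(B),\tag{2}$$
where $h(B)=\operatorname{tr}e^{B\circ B}-p$ is the acyclicity function of [16].

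**Corollary 1.** *Assume the conditions for strict positivity in Theorem 1 or Theorem 2, with the corresponding model. Fix $\lambda_D>0$ and let $0\le\lambda_{j,n}\to0$. If the score (2) of $\hat B_n$ is at most that of $\mathcal B$, then $\hat B_n\to\mathcal B$ almost surely.*

These three results are proved in Appendix A.2.

## 4 Lower bound

Consider any working model, and let $G\sim\mathrm N(0,1)$. For $\eta=(\theta,\mu,\xi)$, write
$$\ell_\eta(x)=\log|\xi|+\ell_\theta((x-\mu)/\xi),\qquad K(\eta)=\mathsf E\ell_\eta(G)-S(G).$$
The zeros of $K$ are the best fits to Gaussian data. Call the model *regular at the Gaussian* if the following hold for some integer $k\ge1$.

- The $\theta$-derivatives of $\ell_\theta(x)$ up to order $k$ exist and are jointly continuous.
- The function $K$ has finitely many zeros, and $K(\eta)\ge c\|\eta-\eta_0\|^k$ near each zero $\eta_0$, for some $c>0$.

For $k=2$, this covers the usual assumption of a unique pseudo-true density with a nonsingular Hessian.

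**Theorem 3 (one shape parameter is necessary).**

*(a) Every working model with no shape parameter is regular at the Gaussian.*

*(b) Suppose that a model is regular at the Gaussian. There are a two-variable model with one edge and non-Gaussian errors, and a weighted DAG $B$ with that edge reversed, such that $\delta(B,\mathcal B)\le0$. The errors can be taken standardized, with smooth log-concave densities.*

*(c) If, in addition, $\ell_{\eta_0}$ is not a polynomial for some zero $\eta_0$ of $K$, the example can be chosen with $\delta(B,\mathcal B)<0$.*

See Appendix A.3 for the proof. In particular, a score that selects among finitely many Laplace, logistic and Student shapes strictly prefers a reversed edge for some errors. Part (b) also shows that some degeneracy at the Gaussian, such as that of $\mathcal Q_2$, is unavoidable.

## 5 Discussion

Among the working models of Section 2.2, one shape parameter is necessary and sufficient for identification under all non-Gaussian errors satisfying (A). For log-concave working models the first moment is also needed, since without it the population risk is infinite.

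The model $\mathcal Q_1$ is explicit, although we do not claim that the endpoint $\tau=1/2$ is the largest possible. The model $\mathcal Q_2$ is an existence construction, and we have not computed $u_0$ or $\alpha_0$. We leave open the rates of convergence, and whether a real-analytic curve can have the property in Theorem 2.

**Broader impact.** These results protect against a wrong choice of error distribution. They still require linearity and independent errors, and they do not guarantee that a local optimizer finds a matrix with a low enough score.

## A Theoretical results

### A.1 Proof of Proposition 1

We first show that the best fit exists. We then treat the two kinds of non-Gaussian best fit separately.

**Smoothness and compactness.** We have $\rho_\tau(x)=x^2\Psi(\tau x^2)$, where $\Psi(y)=(1-f(\sqrt y))/y$ has two bounded continuous derivatives on $[0,\infty)$. On the $l$-th interval in the definition of $\mathcal Q_2$,
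$$\tilde\rho_\theta(x)-\frac{x^2}2=\frac{x^2}{a_b}\int_0^1(1-y)\operatorname{Re}\{b(e^{iytx}-1)\}\,dy .$$
The derivatives of this expression up to order two are bounded by $4^l|b_l|$ times a fixed polynomial in $|x|$, and $4^l|b_l|\to0$. Near the endpoints of each interval the loss is $x^2/2$. Hence the losses of both models are jointly $C^2$, with polynomially bounded derivatives.

Each loss is convex, vanishes with its derivative at 0, and has second derivative at least $1/2$ on $[-1,1]$. It is therefore at least $|x|/2-1$. By dominated convergence, the normalizing constants are $C^2$ in the shape parameter, and
$$\ell_\theta(x)\ge|x|/2-C.\tag{3}$$

Let $\mathsf P$ be a law on $\mathbb R^p$ with finite mean that is not carried by an affine hyperplane, and let $\mathsf P_n$ be its empirical law. For $\zeta=(A,c,\theta_1,\dots,\theta_p)$ with $A$ invertible, put
$$Q(\zeta;\mathsf P)=-\log|\det A|+\sum_j\int\ell_{\theta_j}(A_j^Tx-c_j)\,d\mathsf P(x).$$

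**Lemma 1.** *For either model, $Q(\cdot\,;\mathsf P)$ has compact sublevel sets. Almost surely, every sequence $\zeta_n$ with $Q(\zeta_n;\mathsf P_n)$ bounded above is relatively compact, and $\liminf Q(\zeta_n;\mathsf P_n)\ge Q(\zeta;\mathsf P)$ along every subsequence converging to $\zeta$.*

*Consequently, for non-degenerate $Y$ with finite mean, $S(Y)$ is finite and attained, and its empirical version converges to it almost surely.*

*Proof.* There is $\kappa>0$ with $\int|a^Tx-c|\,d\mathsf P\ge2\kappa\|(a,c)\|$ for all $(a,c)$. By the uniform strong law on the unit sphere, the same holds eventually for $\mathsf P_n$, with $\kappa$ in place of $2\kappa$. By (3), both criteria are then at least
$$-\log|\det A|+\kappa\|(A,c)\|/2-C.$$
This function has compact sublevel sets among invertible $A$.

Fatou's lemma gives lower semicontinuity of $Q(\cdot\,;\mathsf P)$. The empirical lower limit follows from the portmanteau theorem, since $\mathsf P_n\to\mathsf P$ weakly and the integrands are jointly continuous and bounded below.

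For the last statement take $p=1$. The loss $\rho_{1/2}$ has finite expectation, so the infimum is finite and attained. The strong law at a minimizer gives the empirical upper limit. ∎

**The smoothed Laplace densities.** The function $f$ is concave and satisfies $f\le\cos$. Its linear tails preserve one direction of the addition formula for the cosine.

**Lemma 2.** *For all real $x,y$, we have $f(x+y)\le f(x)f(y)-f'(x)f'(y)$.*

*Proof.* The claim is invariant under exchanging $x$ and $y$, and under changing both signs. If $|x|,|y|\le\pi/2$, the right side is $\cos(x+y)$, and the claim holds. So let $x=\pi/2+a$ with $a\ge0$.

If $|y|\le\pi/2$, then $f'(\pi/2+y)\le-\cos y$. Concavity gives
$$f(x+y)\le f(\pi/2+y)+af'(\pi/2+y)\le-\sin y-a\cos y,$$
which is the required right side.

If $y=\pi/2+a'$ with $a'\ge0$, the left side is at most $-\pi/2$ and the right side is $aa'-1$. If $y=-\pi/2-a'$, the left side is at most 1 and the right side is $aa'+1$. ∎

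Up to scale, the non-Gaussian members of $\mathcal Q_1$ are $e^{\beta f}/Z(\beta)$ with $\beta=1/\tau\ge2$. Expanding the exponential and using Wallis' integrals gives
$$Z(\beta)=\frac2\beta+2\int_0^{\pi/2}e^{\beta\cos x}dx=\frac2\beta+\pi\sum_{k\text{ even}}\frac{\beta^k}{(k!!)^2}+2\sum_{k\text{ odd}}\frac{\beta^k}{(k!!)^2}.\tag{4}$$
The mean $m(\beta)=Z'(\beta)/Z(\beta)$ of $f$ under this density increases strictly to 1. Define
$$\Gamma(\psi)=\exp\Big(2\min_{\beta\ge2}\{\log Z(\beta)-\beta e^{-\psi}\}\Big).$$

**Lemma 3.** *The ratio $\Gamma(\psi)/\psi$ is strictly increasing on $(0,\log2]$.*

*Proof.* We first show that $U(\beta)=2m\log(1/m)-1/\beta$ is positive for $\beta\ge2$.

Summing (4) through $k=14$ gives $Z(2)=14.2481\ldots$ and $Z'(2)=9.9615\ldots$, with both remainders below $10^{-6}$. Thus $0.699<m(2)<0.6992$. The function $r\log(1/r)$ decreases on $(1/e,1)$ and exceeds $0.2501$ at $r=0.6992$. Hence $U(2)>0$.

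Integration by parts in (4) gives $Z''+Z'/\beta-Z=2/\beta^3$, so
$$m'=1-m^2-\frac m\beta+\frac2{\beta^3Z}.$$
Suppose that $U(\beta)=0$ for some $\beta\ge2$. Write $m=e^{-\psi}$, so that $1/\beta=2m\psi$. At this point,
$$\begin{aligned}U'&=\beta^{-2}-2(1-\psi)m'\\&=4m(\psi\cosh\psi-\sinh\psi)-32(1-\psi)m^3\psi^3/Z\\&\ge\tfrac43m\psi^3\,(1-24m^3/Z).\end{aligned}$$
The last step uses $\psi\cosh\psi-\sinh\psi\ge\psi^3/3$ and $1-\psi\le m$.

If $\beta\ge3$, then $Z\ge Z(2)e^{m(2)}>24$. If $2\le\beta\le3$, then $\psi\ge e^\psi/6$. This gives first $\psi\ge1/6$ and then $\psi>0.19$, so $24m^3<14<Z$. Thus $U'>0$ at every zero. Since $U(2)>0$, there is no first zero, and $U>0$ throughout.

Now put $r=e^{-\psi}\in[1/2,1)$. The minimizer in the definition of $\Gamma$ is $\beta(r)=m^{-1}(r)$ for $r\ge m(2)$, and $\beta(r)=2$ otherwise. Therefore
$$\psi\,\Gamma'(\psi)/\Gamma(\psi)=2\beta(r)\,r\log(1/r).$$
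For $r\ge m(2)$, this exceeds 1 because $U>0$. On $[1/2,m(2)]$, it is concave in $r$ and exceeds 1 at both endpoints. ∎

**Lemma 4.** *Use $\mathcal Q_1$, and let $Y_1,Y_2$ be as in Proposition 1. If $S(Y_1+Y_2)$ is attained at some $\tau>0$, then $N(Y_1+Y_2)>N(Y_1)+N(Y_2)$.*

*Proof.* Write $Y=Y_1+Y_2$ and $r(V)=\max_\mu\mathsf Ef(V-\mu)$. Rescale both variables so that the best fit to $Y$ is $e^{\beta f(y-\mu)}/Z(\beta)$.

Stationarity in the scale gives $-\mathsf E[(Y-\mu)f'(Y-\mu)]=1/\beta$. Concavity gives $1\le f(y)-yf'(y)$. Hence $r(Y)\ge1-1/\beta\ge1/2$. Conditioning on one summand shows that $r(Y)\le r(Y_k)$, and non-degeneracy gives $r(Y_k)<1$.

Let $\mu_1$ attain $r(Y_1)$, so that $\mathsf Ef'(Y_1-\mu_1)=0$. Lemma 2 and independence yield
$$r(Y)\le r(Y_1)\,\mathsf Ef(Y_2+\mu_1-\mu)\le r(Y_1)r(Y_2).$$
Put $\psi=-\log r(Y)$ and $\psi_k=-\log r(Y_k)>0$. Then $\psi_1+\psi_2\le\psi\le\log2$, and Lemma 3 gives
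$$e^{2S(Y)}=\Gamma(\psi)\ge(\psi_1+\psi_2)\frac{\Gamma(\psi)}\psi>\Gamma(\psi_1)+\Gamma(\psi_2)\ge e^{2S(Y_1)}+e^{2S(Y_2)}.\qquad∎$$

**The excursions from the Gaussian.** In this part, the positive constants $c,C$ and those in $O(\cdot)$ are absolute. In particular, they do not depend on $\alpha$ or $u_0$.

Let $N_\alpha$ be the functional $N$ for the *block* consisting of the Gaussian and the densities
$$e^{-\varphi_b/s}/Z_b(s),\qquad b\in\mathcal A_\alpha,\quad 0<s\le s_b(u_0),$$
where $Z_b(s)$ is the normalizing constant. Since $|\varphi_b(x)-x^2/2|\le|b|x^2/2$, comparison with Gaussian likelihoods gives
$$(1-C\alpha)\operatorname{Var}Y\le N_\alpha(Y)\le\operatorname{Var}Y.\tag{5}$$

Put $\Phi_b(Y)=\min_\mu\mathsf E\varphi_b(Y+\mu)$. If $Y$ is centered with variance $v$, and $z=1-\mathsf Ee^{iY}$, then
$$\Phi_b(Y)=\frac v2+\min_\mu\{\varphi_b(\mu)+\operatorname{Re}(bze^{i\mu})\}=:\frac v2+\operatorname{Re}(bz)+R_b(z).\tag{6}$$
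For $|z|\le2$, the function being minimized is uniformly convex, so $R_b(z)$ is smooth in $(b,z)$. Both $R_b(z)$ and its gradient in $b$ vanish at $b=0$. Its first two derivatives in $z$ are therefore $O(|b|^2)$. Also $R_b(0)=0$.

Let $G_u\sim\mathrm N(0,u)$ and $H(u)=\frac12\log(2\pi eu)$. Define
$$M_b(u)=\sup_{0<s\le s_b(u_0)}s\{H(u)-\log Z_b(s)\},\qquad d_b(u)=\Phi_b(G_u)-M_b(u).$$
Finally, let $w=\alpha^2$ on $(0,u_0]$ and $w=1/u_0$ on $(u_0,2u_0]$.

**Lemma 5.** *For sufficiently small $u_0$ and $\alpha$, and every $b\in\mathcal A_\alpha$, the function $d_b$ extends to a $C^1$ function on $[0,2u_0]$. It satisfies $d_b(0)=d_b'(0)=0$, and $cw\le d_b''\le Cw$ away from $u_0$.*

*Proof.* The integral $\int\exp\{-\varphi_b(ty)/t^2\}\,dy$ is smooth in $(b,t)$. Indeed, the integrand is at most $e^{-3y^2/8}$, and the derivatives of its exponent are polynomially bounded in $y$. The integral is also even in $t$, and a smooth even function of $t$ is a smooth function of $t^2$ [15]. Thus $\Lambda(b,s)=\log Z_b(s)-\frac12\log s$ is smooth up to $s=0$.

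Write $a=a_b$, $a_3=\varphi_b'''(0)=-\operatorname{Im}b$ and $a_4=\varphi_b''''(0)$. Taylor expansion gives
$$\Lambda=\tfrac12\log(2\pi/a)+\lambda s+O(s^2),\qquad\lambda=\frac{5a_3^2}{24a^3}-\frac{a_4}{8a^2}.$$
Under $e^{-\varphi_b/s}/Z_b(s)$, the mean of $\varphi_b$ is $s/2+s^2\partial_s\Lambda$. The entropy is $H(u)$, where
$$u=\frac s{2\pi}e^{2\Lambda+2s\partial_s\Lambda}=\frac sa\{1+4\lambda s+O(s^2)\}.$$
Hence $s_b(u)=au-4\lambda a^2u^2+O(u^3)$ is smooth on a fixed neighborhood of $b=0$, $u=0$.

By Gibbs' inequality, $s\{H(u)-\log Z_b(s)\}$ is maximized over all $s>0$ at $s_b(u)$. The maximum is the corresponding mean loss,
$$M_b^*(u)=au/2-\lambda a^2u^2+O(u^3).$$
The same inequality gives $M_b^*(u)\le\Phi_b(G_u)$. On the other hand, minimizing the Taylor expansion of $\mathsf E\varphi_b(G_u+\mu)$ gives
$$\Phi_b(G_u)=\frac{au}2+\Big(\frac{a_4}8-\frac{a_3^2}{8a}\Big)u^2+O(u^3).$$
Thus $D(b,u)=\Phi_b(G_u)-M_b^*(u)$ equals $a_3^2u^2/(12a)+O(u^3)$.

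The function $D$ is smooth and nonnegative, and vanishes at $b=0$ for every $u$. Its gradient in $b$ therefore vanishes there too, so $\partial_u^3D=O(|b|^2)$. For $b\in\mathcal A_\alpha$, it follows that
$$\partial_u^2D=\alpha^2/(6a)+O(\alpha^2u).$$
This proves the claim on $[0,u_0]$, where $d_b=D$.

For $u>u_0$, the supremum defining $M_b$ is attained at $s_b(u_0)$, so
$$M_b(u)=M_b^*(u_0)+\tfrac12s_b(u_0)\log(u/u_0).$$
The first derivatives match at $u_0$, because $(M_b^*)'(u)=s_b(u)/(2u)$. On $(u_0,2u_0]$ we have $d_b''=s_b(u_0)/(2u^2)+O(1)$, which has order $1/u_0$. ∎

**Lemma 6.** *There are absolute constants $u_0,\alpha_0>0$ with the following properties.*

*(a) Let $0<\alpha\le\alpha_0$, and let $Y_1,Y_2$ be independent and non-degenerate, with finite variances. If a best fit to $Y_1+Y_2$ in the block is non-Gaussian, then $N_\alpha(Y_1+Y_2)>N_\alpha(Y_1)+N_\alpha(Y_2)$.*

*(b) If $N_\alpha(Y)=\operatorname{Var}Y\in(0,\infty)$ along a sequence $\alpha\to0$, then $Y$ is Gaussian.*

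*Proof.* (a) Center both variables. Rescale them so that the best fit to $Y=Y_1+Y_2$ is a translate of $e^{-\varphi_b/s}/Z_b(s)$. Put
$$v_k=\operatorname{Var}Y_k,\qquad u_k=N_\alpha(Y_k),\qquad u=u_1+u_2,$$
$$z_k=1-\mathsf Ee^{iY_k},\qquad g_k=1-e^{-u_k/2},\qquad\Delta_k=z_k-g_k.$$
Stationarity in the scale and $x\varphi_b'(x)\ge(1-|b|)x^2$ give $s\ge(1-|b|)\operatorname{Var}Y$. Hence $u\le v_1+v_2\le2u_0$. It suffices to prove $\Phi_b(Y)>M_b(u)$, since then $\Phi_b(Y)/s+\log Z_b(s)>H(u)$.

*Step 1: the size of $\Delta_k$.* Use the submultiplicative norm $\|z\|=|\operatorname{Re}z|+|\operatorname{Im}z|$. Both $\operatorname{Re}z_k$ and $g_k$ lie in $[0,v_k/2]$.

We also have $|x-\sin x|\le0.42x^2$. To see this for $x\ge0$, use the bounds $x^3/6$, $x$ and $x+1$ on $[0,2.5]$, $[2.5,\pi]$ and $[\pi,\infty)$ respectively. Since $Y_k$ is centered, $|\operatorname{Im}z_k|\le0.42v_k$. For small $u_0$ and $\alpha_0$, (5) now gives
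$$\|\Delta_k\|\le0.92v_k\le1.9g_k.\tag{7}$$

*Step 2: each summand.* By the definition of $u_k$, and by (6), every $b'\in\mathcal A_\alpha$ satisfies
$$\begin{aligned}0\le e_k(b')&:=\Phi_{b'}(Y_k)-M_{b'}(u_k)\\&=\frac{v_k-u_k}2+\operatorname{Re}(b'\Delta_k)+d_{b'}(u_k)+O(\alpha^2\|\Delta_k\|).\end{aligned}\tag{8}$$
Choose $b_k'\in\mathcal A_\alpha$ with $\operatorname{Re}(b_k'\Delta_k)=-\alpha\|\Delta_k\|$. Since $d_b\ge0$,
$$e_k(b)\ge e_k(b)-e_k(b_k')\ge\operatorname{Re}(b\Delta_k)+(\alpha-C\alpha^2)\|\Delta_k\|-d_{b_k'}(u_k).\tag{9}$$

*Step 3: the interaction.* By (6) and independence, $\Phi_b(Y)=\Phi_b(Y_1)+\Phi_b(Y_2)-I(z_1,z_2)$, where
$$I(z_1,z_2)=\operatorname{Re}(bz_1z_2)+\{R_b(z_1)+R_b(z_2)-R_b(z_1+z_2-z_1z_2)\}.$$
The same identity holds for independent $G_{u_1},G_{u_2}$, with $g_k$ in place of $z_k$.

The term in braces vanishes when either argument is zero. Its gradient in $z_1$ is therefore $O(\alpha^2|z_2|)$, and symmetrically in $z_2$. Put $T=g_2\|\Delta_1\|+g_1\|\Delta_2\|$. By (7), $|z_k|\le3g_k$ and
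$$\operatorname{Re}(b\Delta_1\Delta_2)\le\alpha\|\Delta_1\|\|\Delta_2\|\le0.95\alpha T.$$
Consequently,
$$I(z_1,z_2)-I(g_1,g_2)\le g_2\operatorname{Re}(b\Delta_1)+g_1\operatorname{Re}(b\Delta_2)+(0.95\alpha+C\alpha^2)T.\tag{10}$$

*Step 4: combining the bounds.* Let $\Omega=d_b(u)-d_b(u_1)-d_b(u_2)$. The two identities in Step 3 give
$$\Phi_b(Y)-M_b(u)=e_1(b)+e_2(b)-\{I(z_1,z_2)-I(g_1,g_2)\}+\Omega .$$
Use $e_1(b)\ge g_2e_1(b)$ and $e_2(b)\ge g_1e_2(b)$, and then (9) and (10). This yields
$$\Phi_b(Y)-M_b(u)\ge(0.05\alpha-C\alpha^2)T+\Omega-g_2d_{b_1'}(u_1)-g_1d_{b_2'}(u_2).\tag{11}$$
Since $w$ is nondecreasing, Lemma 5 gives
$$\Omega=\int_0^{u_1}\!\!\int_0^{u_2}d_b''(x+y)\,dy\,dx\ge cu_2\int_0^{u_1}w>0,\qquad d_{b_1'}(u_1)\le Cu_1\int_0^{u_1}w .$$
As $g_2\le u_2$, we get $g_2d_{b_1'}(u_1)\le Cu_0\Omega$. The last term in (11) has the same bound. The right side of (11) is thus positive when $u_0$ and $\alpha_0$ are small.

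(b) Center $Y$, and take $t\ne0$ with $t^2\operatorname{Var}Y\le u_0$. Inequality (8) concerns a single variable and applies to $tY$, for which $u=v$. Choosing $b'$ as in Step 2 gives $0\le-\alpha\|\Delta\|+O(\alpha^2)$, where $\Delta$ does not depend on $\alpha$. Hence $\Delta=0$.

The characteristic function of $Y$ therefore agrees with a Gaussian one near zero. So $Y$ has all the Gaussian moments, and these determine its law. ∎

*Proof of Proposition 1.* By Lemma 1, $N$ is finite and positive, and a best fit to $Y=Y_1+Y_2$ exists.

Suppose first that this fit is non-Gaussian. It lies in $\mathcal Q_1$ or in one of the blocks. In the latter case $Y$ has finite variance, and by independence so do $Y_1$ and $Y_2$. Lemma 4 or Lemma 6(a) gives the strict inequality within that submodel. Passing to the whole model leaves $N(Y)$ unchanged and can only decrease $N(Y_1)$ and $N(Y_2)$.

If the fit is Gaussian, then
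$$N(Y)=\operatorname{Var}Y_1+\operatorname{Var}Y_2\ge N(Y_1)+N(Y_2).$$
Equality requires $N(Y_k)=\operatorname{Var}Y_k$ for both $k$. Under $\mathcal Q_2$, (5) and Lemma 6(b) then show that both variables are Gaussian.

Under $\mathcal Q_1$, let $V$ be the standardized version of $Y_k$. Optimality of the Gaussian fit to $V$ gives, for $0<\tau\le1/2$,
$$\mathsf E\,\frac{V^2/2-\rho_\tau(V)}\tau\le\frac1\tau\log\frac{\int e^{-\rho_\tau}}{\sqrt{2\pi}}.$$
The quotient $(x^2/2-\rho_\tau(x))/\tau$ lies in $[0,x^4/24]$ and tends to $x^4/24$ as $\tau\downarrow0$. The right side tends to $3/24$ by dominated convergence. Fatou's lemma gives $\mathsf EV^4\le3$, so neither variable is leptokurtic. ∎

### A.2 Proofs of Theorems 1 and 2 and Corollary 1

*Proof of Theorems 1 and 2.* Smoothness and log-concavity were checked at the start of Appendix A.1. Lemma 1 gives the convergence in (1). For invertible $W$, put
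$$J(W)=\frac12\sum_j\log N(W_j^T\epsilon)-\frac12\sum_k\log N(\epsilon_k)-\log|\det W|.$$
The case of singular $I-B$ is trivial. Otherwise, since $\det(I-\mathcal B)=1$, we have $\delta(B,\mathcal B)=J(W)$ for $W=(I-B)(I-\mathcal B)^{-1}$.

Proposition 1 and Hadamard's inequality [5] give
$$\prod_jN(W_j^T\epsilon)\ge\prod_j\sum_kW_{jk}^2N(\epsilon_k)\ge(\det W)^2\prod_kN(\epsilon_k).$$
Hence $J(W)\ge0$.

Now assume the additional condition of the relevant theorem. A row with two or more nonzero entries involves a leptokurtic error under Theorem 1, or a non-Gaussian error under Theorem 2. Splitting off that error makes the first inequality strict. Thus $J(W)=0$ forces each row $j$ to have a single nonzero entry $w_j$, in a column $\pi(j)$, where $\pi$ is a permutation.

The diagonal of $I-B=W(I-\mathcal B)$ then gives $w_j(I-\mathcal B)_{\pi(j)j}=1$. A nontrivial cycle of $\pi$ would be a directed cycle of $\mathcal B$. So $\pi$ is the identity, every $w_j=1$, and $B=\mathcal B$. ∎

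*Proof of Corollary 1.* Almost surely,
$$\limsup\{L_n(\hat B_n)+\lambda_Dh(\hat B_n)\}\le L(\mathcal B).$$
For large $n$, choose $\zeta_n$ with $Q(\zeta_n;\mathsf P_n)\le L_n(\hat B_n)+1/n$, whose matrix $A_n$ is a row rescaling of $I-\hat B_n$. By Lemma 1, every subsequence has a further subsequence along which $A_n\to A$, with $A$ invertible, and
$$\liminf L_n(\hat B_n)\ge L(\mathcal B)+J(A(I-\mathcal B)^{-1}).$$
It follows that $J=0$ and $h(\hat B_n)\to0$. Row $j$ of $A$ is therefore a nonzero multiple of row $\pi(j)$ of $I-\mathcal B$, for some permutation $\pi$.

If $\pi(j)\ne j$, then $|(\hat B_n)_{j\pi(j)}|=|(A_n)_{j\pi(j)}/(A_n)_{jj}|$ stays bounded away from zero. A nontrivial cycle of $\pi$ would thus keep $h(\hat B_n)$ bounded away from zero. Hence $\pi$ is the identity, and $\hat B_n\to\mathcal B$. ∎

### A.3 Proof of Theorem 3

Let $\gamma$ denote the standard Gaussian density. The proof rests on two lemmas.

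**Lemma 7.** *For every working model, $K$ is continuous and has compact sublevel sets.*

*Proof.* Continuity follows from dominated convergence. Since $K(\eta)\ge\log|\xi|-C$, the scale is bounded on sublevel sets.

By Scheffé's lemma, the working densities form a compact subset of $L^1$, so they are tight. Thus $e^{-\ell_\eta}$ puts mass at most $\varepsilon(R)$ outside $[\mu-R|\xi|,\mu+R|\xi|]$, where $\varepsilon(R)\to0$ as $R\to\infty$.

Suppose that $\xi\to0$, or that $|\mu|\to\infty$ with $\xi$ bounded. The Gaussian mass of that interval then tends to zero. By the data processing inequality, the Kullback–Leibler divergence $\mathrm{KL}(\gamma\,\|\,e^{-\ell_\eta})$ has lower limit at least $\log(1/\varepsilon(R))-\log2$, for every $R$. This divergence differs from $K$ by a constant, so $K\to\infty$. ∎

**Lemma 8.** *Suppose that the model is regular at the Gaussian. There is a subspace $\mathcal V\subset C_c^\infty(\mathbb R)$ of finite codimension with the following property. For $g\in\mathcal V$ and all sufficiently small $|t|$, the function $\gamma+tg$ is a standardized log-concave density, and a variable $Y$ with this density satisfies $S(Y)=S(G)$.*

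*Proof.* First require $\int x^jg=0$ for $j=0,1,2$. For small $|t|$, the function $\gamma+tg$ is then a standardized density. It is log-concave because $(\log\gamma)''=-1$ and $g$ is smooth with compact support.

The function
$$F_g(\eta)=\int g\,\ell_\eta=|\xi|\int g(\mu+\xi y)\,\ell_\theta(y)\,dy$$
is $C^k$ in $\eta$. Require its derivatives of orders $0,\dots,k-1$ to vanish at every zero of $K$. These finitely many linear conditions define $\mathcal V$. By Taylor's theorem and regularity, $|F_g|\le C_gK$ near the zeros.

For a fixed small $t_0>0$, Gibbs' inequality bounds $\int(\gamma\pm t_0g)\ell_\eta$ below by the entropy of $\gamma\pm t_0g$, uniformly in $\eta$. Hence $|F_g|\le C_g(1+K)$ everywhere. By Lemma 7, $K$ is bounded away from zero outside any neighborhood of its zeros. After enlarging $C_g$, we therefore have $|F_g|\le C_gK$ everywhere.

For $|t|\le1/C_g$, it follows that $\inf_\eta\{K+tF_g\}=0$, which is the claim. ∎

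*Proof of Theorem 3(a).* Fix $\theta$ and the sign of $\xi$, and use the coordinates $m=-\mu/\xi$ and $t=\xi^{-2}$. Then
$$K=V(m,t)-\tfrac12\log t-S(G),\qquad V(m,t)=\mathsf E\,\ell_\theta(m+\sqrt t\,G).$$
The function $V$ is real-analytic for $t>0$ and solves the heat equation $V_{mm}=2V_t$. At a zero $(m_0,t_0)$ of $K$, stationarity gives $V_m=0$ and $V_{mm}=1/t_0>0$. By the implicit function theorem, there is an analytic curve $m(t)$ through this point such that, locally,
$$K(m,t)\ge c\,(m-m(t))^2+K(m(t),t).$$

The nonnegative analytic function $K(m(t),t)$ either vanishes to finite order at $t_0$ or vanishes identically nearby. In the first case the zero is isolated, and the required power bound holds. In the second case there are non-isolated zeros with larger $t$.

By Lemma 7, the non-isolated zeros form a compact set. It has no point with maximal $t$, so it is empty. Hence the zeros are finite in number and all of the first kind. Taking the largest of their orders proves regularity.

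*Proof of Theorem 3(b).* Take a nonzero $g\in\mathcal V$. Let $\epsilon_1,\epsilon_2$ be independent with densities $\gamma+t_1g$ and $\gamma+t_2g$, where $t_1,t_2$ are small and nonzero. These densities are non-Gaussian, since they differ from $\gamma$ but agree with it outside a compact set.

For $\omega\in(0,\pi/2)$, write $c=\cos\omega$ and $s=\sin\omega$, and set
$$X_1=\epsilon_1,\qquad X_2=(c/s)X_1+\epsilon_2 .$$
Let $B$ have the single nonzero entry $B_{12}=cs$. Its residuals are
$$X_1-csX_2=s(s\epsilon_1-c\epsilon_2),\qquad X_2=(c\epsilon_1+s\epsilon_2)/s.$$
Fix a zero $\eta_0$ of $K$. By Lemma 8,
$$\begin{aligned}\delta(B,\mathcal B)&=S(s\epsilon_1-c\epsilon_2)+S(c\epsilon_1+s\epsilon_2)-2S(G)\\&\le\mathsf E\ell_{\eta_0}(s\epsilon_1-c\epsilon_2)+\mathsf E\ell_{\eta_0}(c\epsilon_1+s\epsilon_2)-2S(G)\\&=\kappa_1t_1+\kappa_2t_2+\kappa_{12}t_1t_2 ,\end{aligned}$$
where the coefficients do not depend on $t_1,t_2$. The last expression averages to zero over the four choices of signs of $t_1$ and $t_2$. One choice therefore gives $\delta\le0$. If $\kappa_1\ne0$, one choice gives $\delta<0$.

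*Proof of Theorem 3(c).* Choose $\eta_0$ so that $\ell_{\eta_0}$ is not a polynomial. Put $T_c\ell(x)=\mathsf E\ell(cx+\sqrt{1-c^2}\,G)$. Then
$$\kappa_1=\int g\,(T_c\ell_{\eta_0}+T_s\ell_{\eta_0}).$$
Suppose that this vanishes for every $g\in\mathcal V$ and every $\omega$. Since $\mathcal V$ has finite codimension, the continuous functions $T_c\ell_{\eta_0}+T_s\ell_{\eta_0}$ span a finite-dimensional space.

By Mehler's formula [8], $T_c$ multiplies the $j$-th Hermite coefficient of a function in $L^2(\gamma)$ by $c^j$. Infinitely many Hermite coefficients of $\ell_{\eta_0}$ are nonzero. For those indices $j$, the functions $\cos^j\omega+\sin^j\omega$ must therefore lie in one finite-dimensional space of continuous functions on $[0,\pi/2]$.

Such a space is closed under pointwise limits. But as $j\to\infty$, these functions tend to 1 at the endpoints and to 0 elsewhere, which is a contradiction. Hence $\kappa_1\ne0$ for some $g$ and $\omega$, and the construction in (b) gives $\delta(B,\mathcal B)<0$. ∎
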